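\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\df}{\overset{\mathrm{def}}{=}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exa}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Parametric Complexity of Distance-Determined Families\\ without Regularity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The basic statistical models on a Riemannian data space have densities $f(d(x,\theta))$ that decrease with the distance from an unknown center $\theta$. Their parametric complexity (PC), which normalizes the Normalized Maximum Likelihood (NML) code, is known asymptotically when the profile $f$ is regular. We ask what it is for an arbitrary decreasing profile and a finite sample size $n$. On Euclidean space, hyperbolic space and every other symmetric space of noncompact type, of dimension $D\ge3$, we show that the PC per unit volume is comparable to $\rho_n^{-D}+nf(0)$, where $\rho_n$ is an explicit Hellinger resolution. This determines the minimax regret within a number of bits that depends on neither $f$ nor $n\ge4$. For $D=2$ the formula can overestimate the regret by $\log\log n+O(1)$ bits, and by no more. We also extend Rissanen's formula, constant term included, to a class of profiles with infinite Fisher information. Finally, on Euclidean and rank-one spaces, the uniform distribution on a ball has the largest PC among all profiles with the same peak, for every $n$. On the hyperbolic plane this maximum is $n^2f(0)+(n-1)(n+2)/(4\pi)$ per unit area.
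\end{abstract}

\section{Introduction}
\IEEEPARstart{H}{yperbolic} spaces have become common data spaces because their distances can represent hierarchies in few dimensions \cite{nickel}. To apply the Minimum Description Length principle to such data, Fukuzawa, Suzuki, and Yamanishi (2025) defined the Riemannian manifold NML (Rm-NML) code-length \cite{fsy}. Its normalizing integral is the parametric complexity (PC), and the logarithm of the PC is the minimax regret \cite{shtarkov}. They singled out the \emph{distance-determined} families $p_{\mathrm{vol}}(x\mid\theta)=f(d(x,\theta))$. For these families on symmetric spaces, their Theorem~6 evaluates the PC as $n\to\infty$ through the Fisher information, under the five regularity conditions of Rissanen (1996) \cite{rissanen}.

A distance-determined family is specified by one function of one variable, its profile $f$. This suggests the following question.
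\begin{quote}
\emph{If we know only that the density decreases with the distance, can the PC be read off from the profile, at every sample size?}
\end{quote}
Three difficulties stand in the way.
\begin{enumerate}
\item A decreasing profile may have jumps, corners and features on many scales. The Fisher information may be infinite, and the maximum likelihood estimator (MLE) need not be unique or asymptotically normal.
\item Regret is a worst-case quantity. A feature that a sample of size $n$ almost never meets can still dominate the PC.
\item The likelihood may have many local maxima, created by accidental clusters of data points. A bound that is uniform in $f$ must control their number.
\end{enumerate}

We answer the question on Euclidean spaces and on all symmetric spaces of noncompact type. Let $A(r)$ be the area of a sphere of radius $r$, and let $\rho_n$ solve
\[
n\int_0^\infty\Bigl(\sqrt{f(r)}-\sqrt{f(r+\rho_n)}\Bigr)^2A(r)\,dr=1 .
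\]
Our main result, Theorem~\ref{main}, states that in dimension $D\ge3$ the PC of a parameter region $\Theta$ satisfies
\begin{equation}\label{headline}
\log\PC_n(f,\Theta)=\log\vol(\Theta)+\log\bigl(\rho_n^{-D}+nf(0)\bigr)+O(1).
\end{equation}
The error is bounded by a constant of the space alone, for all $f$, $\Theta$ and $n\ge4$. The third difficulty is resolved by a Hardy inequality, which loses a logarithm in dimension two. We show that this loss is real: in the plane, the largest error of (\ref{headline}) is $\log\log n+O(1)$.

Two further results give exact constants. Theorem~\ref{asym} evaluates the $O(1)$ term for a class of profiles that contains all those with finite Fisher information and some with infinite Fisher information. It yields a necessary and sufficient condition on $f$ for the formula of \cite{fsy}. Theorem~\ref{worst} identifies, for every $n$, the profile of largest PC among those with a given peak $f(0)$.

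\subsection{Related research}
Takeuchi and Barron (2024) proved Rissanen's formula for general smooth families \cite{takeuchi}. Like \cite{fsy}, they assume a twice differentiable likelihood and let $n\to\infty$ with the model fixed. Exact integral representations of the PC were given by Suzuki and Yamanishi (2021) \cite{suzuki} and, for Lipschitz estimators, by Lau and Choi (2026) \cite{lau}. Mourtada (2023) expressed the PC of convex Gaussian location models through intrinsic volumes \cite{mourtada}. Chaining bounds on regret, such as those of Cesa-Bianchi and Lugosi (2001) \cite{cbl}, lose constant factors in $\log\PC_n$, whereas (\ref{headline}) loses an additive constant. Haussler and Opper (1997) described the \emph{expected} redundancy through Hellinger geometry \cite{haussler}. Example~\ref{spike} shows that such a description cannot hold uniformly for the worst-case regret. For one observation on the real line, P\"a\"akk\"onen (2026) records that the PC of a unimodal location family depends only on its peak and the length of the parameter interval \cite{paakkonen}. For the uniform distribution on a Euclidean convex body, the PC per unit volume is a normalized volume of Schneider's higher-order difference body \cite{schneider}. We know of no earlier formula that is accurate to a bounded number of bits over all decreasing profiles.

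In estimation theory, singular location families are treated by Ibragimov and Has'minskii (1981) \cite{ih}, and the rate $\sqrt{n\log n}$ at a linear edge is due to Woodroofe (1972) \cite{woodroofe}. The closest finite-sample result is that of Compton and Valiant (2025) \cite{compton}. They show that the location of a known unimodal density on the line can be estimated at the Hellinger resolution of $n/\log n$ observations. Like them, we let one part of the sample propose candidates and the other part compare them.

The proofs borrow several other ideas. These are mass transport \cite{bs}, chaining with Hellinger brackets \cite{wongshen}, Le Cam's likelihood expansion \cite{vdv}, Moser's logarithmic test functions \cite{moser}, and Kneser's concavity of parallel volumes \cite{kneser}.

\subsection{Organization}
Section~\ref{Sec2} fixes the spaces, the models and the PC. Section~\ref{Sec3} shows why neither the Fisher information nor the Hellinger distance suffices. Section~\ref{Sec4} defines the resolution of a profile, and Section~\ref{Sec5} states the theorems. Section~\ref{Sec6} works out examples on hyperbolic space, and Section~\ref{Sec7} describes what remains open. The proofs are in the appendices.

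\section{Preliminary}\label{Sec2}
\subsection{Data spaces}
Throughout, $\M$ is either $\R^D$ or a Riemannian symmetric space of noncompact type, and $D\ge2$. We call the second case \emph{curved}. It includes the hyperbolic space $\mathcal H^D$ of curvature $-1$, products of hyperbolic spaces, and the positive definite matrices of determinant one. Standard facts about these spaces are in \cite{helgason}.

Fix a point $o\in\M$, and write $dx$ and $d\theta$ for the volume element. The closed ball $B(\theta,r)$ has volume $V(r)$, and $A=V'$. Polar coordinates are written $x=\exp_o(ru)$ with $|u|=1$. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\M$. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

\subsection{Distance-determined families and their PC}
\begin{dfn}[Profile]
A \emph{profile} is a nonincreasing function $f:[0,\infty)\to[0,\infty)$ with $\int_0^\infty fA\,dr=1$. We take the left-continuous version with $f(0)=f(0+)$. Its family consists of the densities $p_\theta(x)=f(d(x,\theta))$, $\theta\in\M$.
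\end{dfn}
These are the unimodal distance-determined families of \cite{fsy}, with the additional shape parameter held fixed. Nothing is lost by requiring $f(0)<\infty$, since otherwise the maximized likelihood is infinite on a set of positive measure.

For a data sequence $x^n$, put $L(\theta)=\prod_{i=1}^np_\theta(x_i)$ and $L^*(x^n)=\max_\theta L(\theta)$. The maximum exists because $L$ is upper semicontinuous and vanishes at infinity. Ties for the MLE $\hat\theta$ are broken by any rule, possibly randomized, that commutes with isometries. For example, take the maximizer nearest to a uniform random point of $B(x_1,1)$, which is almost surely unique.

\begin{dfn}[PC and Rm-NML code-length \cite{fsy}]
Let $\Theta\subset\M$ be a Borel set of finite positive volume. With the data restricted to $\hat\theta\in\Theta$, define
\[
\PC_n(f,\Theta)\df\int\Pr(\hat\theta\in\Theta\mid x^n)\,L^*(x^n)\,dx^n,\qquad
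\mathcal L_{\mathrm{Rm\text{-}NML}}(x^n)\df-\log L^*(x^n)+\log\PC_n(f,\Theta).
\]
\end{dfn}
If one restricts the parameter instead of the data, a compact $\Theta$ has the PC
\[
S_n(f,\Theta)\df\int\max_{\theta\in\Theta}L(\theta)\,dx^n\ \ge\ \PC_n(f,\Theta).
\]

\begin{proposition}[PC per unit volume]\label{factor}
For every $n$, we have $\PC_n(f,\Theta)=\kappa_n(f)\vol(\Theta)$, where
\begin{equation}\label{kappa}
\kappa_n(f)\df\int L^*(o,x_2,\dots,x_n)\,dx_2\cdots dx_n .
\end{equation}
See Appendix~\ref{ApA} for the proof.
\end{proposition}

\section{The limits of the existing formula}\label{Sec3}
Write $g=\sqrt f$. If $g$ is locally absolutely continuous on $(0,\infty)$, put
\[
J(f)\df4\int_0^\infty g'(r)^2A(r)\,dr,
\]
and otherwise put $J(f)=\infty$. When $\M$ is Euclidean or irreducible, the Fisher information matrix in an orthonormal frame is $J(f)/D$ times the identity. The formula of \cite[Theorem~6]{fsy} then reads
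\begin{equation}\label{classical}
\log\PC_n(f,\Theta)=\frac D2\log\frac n{2\pi}+\log\vol(\Theta)+\frac D2\log\frac{J(f)}D+o(1).
\end{equation}
It says nothing about the uniform distribution on a ball, for which $J=\infty$. One might hope to repair it by counting the distributions that $n$ observations can distinguish, that is, by using the Hellinger distance. The following example shows that this is not enough.

\begin{exa}[An invisible peak]\label{spike}
Given a profile $f_0$, let $f=(1-n^{-2})f_0+n^{-2}\mathbf 1_{[0,s]}/V(s)$. For every $\theta$ and $s$, the laws of $n$ observations under $f$ and $f_0$ differ by at most $1/n$ in total variation. However, using $L^*\ge L(o)$ in (\ref{kappa}) gives $\kappa_n(f)\ge f(0)$, which tends to infinity as $s\to0$.
\end{exa}

\section{The resolution of a profile}\label{Sec4}
\begin{dfn}[Modulus and resolution]
The \emph{modulus} of a profile is
\[
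\omega(\delta)\df\int_0^\infty\bigl(g(r)-g(r+\delta)\bigr)^2A(r)\,dr .
\]
It is continuous and nondecreasing, with $\omega(0)=0$ and $\omega(\infty)=1$. For $n\ge2$, the \emph{resolution} $\rho_n$ is the smallest solution of $n\,\omega(\rho_n)=1$.
\end{dfn}
The next proposition shows that $\rho_n$ is the distance at which two centers can be told apart with on the order of $n$ observations.

\begin{proposition}[Modulus and Hellinger distance]\label{hell}
For every profile and every $\theta\in\M$,
\[
c\,\omega(d(o,\theta))\le\int\bigl(\sqrt{p_o}-\sqrt{p_\theta}\bigr)^2dx\le2\,\omega(d(o,\theta)).
\]
See Appendix~\ref{ApB} for the proof.
\end{proposition}

\section{Calculation of PC for arbitrary profiles}\label{Sec5}
\subsection{A formula for every sample size}
Apart from the resolution, the only feature of the profile that matters is its peak.

\begin{thm}[Finite-sample formula for PC]\label{main}
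Let $\ell_n=\sum_{k=1}^nk^{1-D}$. There are constants $c,C>0$, depending only on $\M$, such that for every profile $f$ and every $n\ge4$,
\begin{equation}\label{maineq}
\frac c{\ell_n}\bigl(\rho_n^{-D}+nf(0)\bigr)\ \le\ \kappa_n(f)\ \le\ C\bigl(\rho_n^{-D}+nf(0)\bigr).
\end{equation}
For $D\ge3$ we have $\ell_n<2$. For $D=2$ we have $\ell_n\le1+\ln n$, and for every $n\ge4$ each of the two bounds is attained, up to a constant factor, by some profile. See Appendix~\ref{ApD} for the proof.
\end{thm}

Together with Proposition~\ref{factor}, this gives the code-length.

\begin{cor}[The Rm-NML code-length for an arbitrary profile]
Let $D\ge3$. Uniformly in $f$, $\Theta$, $n\ge4$ and $x^n$,
\[
\mathcal L_{\mathrm{Rm\text{-}NML}}(x^n)=-\log L^*(x^n)+\log\vol(\Theta)+\log\bigl(\rho_n^{-D}+nf(0)\bigr)+O(1).
\]
\end{cor}

\begin{remark}
The term $\vol(\Theta)\rho_n^{-D}$ counts the distinguishable centers in $\Theta$. The term $\vol(\Theta)\,nf(0)$ comes from placing the center exactly on one of the $n$ observations. For $D\ge3$, only a bounded number of observations are plausible centers on average, so these $n$ choices hardly overlap. For $D=2$, about $\ln n$ observations can be plausible centers at once.
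\end{remark}

If the profile is fixed and $n$ grows, the first term suffices, also in the plane.

\begin{cor}[Growth of PC for a fixed profile]\label{fixed}
For $D\ge2$ and a fixed profile, $\log\kappa_n(f)=-D\log\rho_n+O(1)$ and
\[
\tfrac D2\log n-O(1)\le\log\kappa_n(f)\le D\log n+O(1).
\]
Here the error terms may depend on $f$. See Appendix~\ref{ApD} for the proof.
\end{cor}

\subsection{Asymptotic formula with the constant term}
\begin{thm}[Asymptotic formula for PC without Fisher information]\label{asym}
Let $\M$ be Euclidean or irreducible. Suppose that $\omega(2\delta)/\omega(\delta)\to4$ as $\delta\to0$. Then, as $n\to\infty$,
\begin{equation}\label{asymeq}
\log\PC_n(f,\Theta)=\log\vol(\Theta)+\frac D2\log\frac2{\pi D\rho_n^2}+o(1).
\end{equation}
See Appendix~\ref{ApE} for the proof.
\end{thm}

For our models, the five regularity conditions can therefore be replaced by one condition, which is also necessary.

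\begin{cor}[Exact range of the Fisher information formula]\label{iff}
Let $\M$ be Euclidean or irreducible. If $J(f)<\infty$, then (\ref{classical}) holds. If $J(f)=\infty$, then $\log\PC_n(f,\Theta)-\frac D2\log n\to\infty$. See Appendix~\ref{ApE} for the proof.
\end{cor}

\subsection{The most complex profile}
\begin{thm}[The uniform distribution on a ball maximizes PC]\label{worst}
Let $\M$ be Euclidean or of rank one. Given a profile $f$, let $f^\circ=f(0)\mathbf 1_{[0,r]}$, where $V(r)=1/f(0)$. Then, for every $n\ge1$ and every nonempty compact $\Theta$,
\[
\kappa_n(f)\le\kappa_n(f^\circ),\qquad S_n(f,\Theta)\le S_n(f^\circ,\Theta).
\]
See Appendix~\ref{ApF} for the proof.
\end{thm}

\section{Example: Non-smooth distributions on hyperbolic space}\label{Sec6}
Let $\M=\mathcal H^D$, so that $A(r)=2\pi^{D/2}\sinh^{D-1}(r)/\Gamma(D/2)$. As in \cite{fsy}, take $\Theta=B(o,R)$.

\begin{exa}[Laplace distribution]
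Let $f\propto e^{-r/\sigma}$ with $0<\sigma<1/(D-1)$. The Hessian of the log-likelihood is unbounded near the data points, so the fifth condition of \cite{fsy} fails. Since $J=\sigma^{-2}$, Corollary~\ref{iff} nevertheless gives
\[
\log\PC_n=\frac D2\log\frac n{2\pi D\sigma^2}+\log V(R)+o(1).
\]
\end{exa}

\begin{exa}[Distributions with an edge]
Let $f(r)=a(r_0-r)^\beta$ for $r\le r_0$ and $f(r)=0$ for $r>r_0$. If $0\le\beta<1$, then $\omega(\delta)$ is of order $\delta^{1+\beta}$, and Corollary~\ref{fixed} gives
\[
\log\PC_n=\frac D{1+\beta}\log n+\log V(R)+O(1).
\]
Thus every coefficient of $\log n$ between $D/2$ and $D$ occurs. If $\beta=1$, then $J=\infty$ and $\omega(\delta)\sim\frac14aA(r_0)\delta^2\ln(1/\delta)$. Theorem~\ref{asym} applies and gives
\[
\log\PC_n=\frac D2\log\frac{aA(r_0)\,n\ln n}{4\pi D}+\log V(R)+o(1).
\]
\end{exa}

\begin{cor}[The largest PC on the hyperbolic plane]\label{plane}
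On $\mathcal H^2$, for every profile and every $n\ge1$,
\[
\PC_n(f,B(o,R))\le2\pi(\cosh R-1)\Bigl(n^2f(0)+\frac{(n-1)(n+2)}{4\pi}\Bigr).
\]
Equality holds for the uniform distribution on a disc. See Appendix~\ref{ApF} for the proof.
\end{cor}

\section{Conclusion}\label{Sec7}
In dimension at least three, the resolution and the peak of a decreasing profile determine the minimax regret of its family within a bounded number of bits. In dimension two they do so within $\log\log n+O(1)$ bits, and this is the exact worst-case error of our formula.

We have held the shape of the profile fixed. If it is also estimated, Theorem~\ref{main} gives only a lower bound on the PC. We have not tracked how the constants depend on $\M$, and we have not treated products of flat and curved factors. On a compact space a different formula is needed, because the constant profile has $\kappa_n=f(0)$ for every $n$.

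\appendices
\section{Geometry of the data space}\label{ApA}
In polar coordinates, $dx=r^{D-1}j_r(u)\,dr\,du$ with
\[
j_r(u)=\prod_{i=1}^{D-1}\frac{\sinh(\lambda_i(u)r)}{\lambda_i(u)r},
\]
where $-\lambda_i(u)^2$ are the eigenvalues of the Jacobi operator on $u^\perp$. We have $\max(1/r,\lambda)\le\lambda\coth(\lambda r)\le1/r+\lambda$. Hence $A(r)/r^{D-1}$ is nondecreasing and $A'/A\le(D-1)/r+C$. In the curved case the Ricci curvature is negative, so also $A'/A\ge c$.

In the curved case it follows that $\int g(r+\delta)^2A(r)\,dr\le e^{-c\delta}$. We can therefore fix $r_*\ge1$ such that $\omega(r_*)\ge1/2$ for every profile. For $\R^D$, put $r_*=\infty$. In both cases $\rho_n\le r_*$, the map $\exp_o$ is $C$-Lipschitz on the ball of radius $r_*$, and
\begin{equation}\label{local}
cr^{D-1}\le A(r)\le Cr^{D-1}\quad(r\le4r_*),\qquad A(r)\le CA(r-\delta)\quad(\delta\le r_*,\ r\ge2\delta).
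\end{equation}

\begin{lem}\label{dir}
Let $u$ have density proportional to $j_r$. Its law is symmetric under $u\mapsto-u$, and $\E\langle u,e\rangle^2\ge c$ for all $r$ and all unit vectors $e$. If $\M$ is Euclidean or irreducible, then $\E\langle u,e\rangle^2=1/D$.
\end{lem}
\begin{proof}
The law is invariant under all isometries fixing $o$, including the geodesic symmetry of each factor. This settles the Euclidean and irreducible cases, where the isotropy representation is irreducible. In general, it shows that the second moment matrix is block diagonal and scalar on each irreducible factor. The scalars are positive and continuous in $r\in[0,\infty)$.

As $r\to\infty$, the function $r^{-1}\ln j_r(u)$ converges uniformly to $\sum_i\lambda_i(u)$. Hence the law concentrates near the compact set of maximizers of this sum. The sum equals $\sum_k\chi_k(u_k)$, where $u_k$ is the component in the $k$th factor, and $\chi_k$ is homogeneous of degree one and positive away from $0$. No maximizer has $u_k=0$, since giving $u_k$ length $\eps$ gains order $\eps$ and loses $O(\eps^2)$. So the scalars stay bounded away from zero.
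\end{proof}

The next lemma is a mass transport identity. Applied to the conditional law of $\hat\theta$, it proves Proposition~\ref{factor}.

\begin{lem}\label{transport}
Let $w(\cdot\mid x^n)$ be a kernel from $\M^n$ to $\M$, of total mass at most one, that commutes with isometries. Then
\[
\int w(\Theta\mid x^n)L^*(x^n)\,dx^n\le\kappa_n(f)\vol(\Theta),
\]
with equality if the mass is one wherever $L^*>0$. If $w$ has a jointly invariant density $w(\theta\mid x^n)$, then
\begin{equation}\label{test}
\kappa_n(f)\ge\int w(o\mid x^n)L^*(x^n)\,dx^n .
\end{equation}
\end{lem}
\begin{proof}
Fix $t>0$, and put $k(\theta,x_1)=\int w(B(\theta,t)\mid x^n)L^*(x^n)\,dx_2\cdots dx_n$. This function is invariant under isometries. It is symmetric, because the geodesic symmetry at the midpoint exchanges any two points. Therefore
\[
\int k(o,x_1)\,dx_1=\int k(\theta,o)\,d\theta=\kappa V(t),\qquad \kappa=\int w(\M\mid o,x_2,\dots,x_n)\,L^*(o,x_2,\dots,x_n)\,dx_2\cdots dx_n.
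\]
Thus the measure $\Theta\mapsto\int w(\Theta\mid x^n)L^*dx^n$ agrees with $\kappa\cdot\vol$ on all balls, and $\kappa\le\kappa_n(f)$. For the MLE, $\kappa=\kappa_n(f)$, which gives
\begin{equation}\label{ball}
\kappa_n(f)\le S_n(f,B(o,t))/V(t)\qquad(t>0).
\end{equation}
The right side is finite, since $\int f((r-t)_+)A(r)\,dr<\infty$. Hence both measures are locally finite, and they coincide. Finally, if $w$ has an invariant density, then $\int w(\theta\mid x^n)L^*dx^n$ does not depend on $\theta$, so it equals $\kappa$.
\end{proof}

\section{Properties of the modulus}\label{ApB}
Let $\|\cdot\|$ be the norm of $L^2(\M)$, and identify functions of $r$ with radial functions. Put
\[
\Delta_\delta(r)=g(r)-g(r+\delta),\qquad U_\delta\varphi(r)=\varphi(r+\delta),\qquad F(r)=\int_0^rfA .
\]
Then $\omega(\delta)=\|\Delta_\delta\|^2$ and $\Delta_{a+b}=\Delta_a+U_a\Delta_b$. Since $A$ increases, $U_a$ is a contraction. Hence $\sqrt\omega$ is subadditive, and
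\begin{equation}\label{subadd}
\omega(k\delta)\le k^2\omega(\delta)\qquad(k=1,2,\dots).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{hell}]
Let $\theta=\exp_o(\delta e)$ with $|e|=1$. By symmetry, the integral equals $2\int(\sqrt{p_o}-\sqrt{p_\theta})_+^2$. This is at most $2\omega(\delta)$ because $d(x,\theta)\le r+\delta$. Conversely, convexity of the distance gives $d(x,\theta)\ge r-\delta\langle u,e\rangle$. By Lemma~\ref{dir}, $\langle u,e\rangle\le-c$ on a fraction at least $c$ of every sphere about $o$. So the integral is at least $c\,\omega(c\delta)$, and (\ref{subadd}) completes the proof.
\end{proof}

For the affinity $\alpha(\theta)=\int\sqrt{p_op_\theta}\,dx$, it follows that
\begin{equation}\label{aff}
\alpha(\theta)\le\exp\bigl(-c\,\omega(d(o,\theta))\bigr).
\end{equation}
In the curved case we also use a classical result \cite{chh}. Let $G$ be a connected semisimple Lie group with finite center, and let $K$ be a maximal compact subgroup. Every matrix coefficient of two $K$-invariant unit vectors in $L^2(G)$ is bounded by Harish-Chandra's function $\Xi$, and $\Xi\in L^q(G)$ for all $q>2$. We apply this to $\M=G/K$ and the vector $\sqrt{p_o}$, and obtain
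\begin{equation}\label{herz}
\int_\M\alpha(\theta)^3\,d\theta\le C\qquad\text{(curved case)}.
\end{equation}

\begin{lem}
For $0<\eps\le\delta\le r_*$,
\begin{align}
\int_{2\delta}^\infty\Delta_\eps^2A\,dr&\le C\frac\eps\delta\,\omega(\delta),\label{super}\\
\bigl\|g((r-\eps)_+)-g(r)\bigr\|^2&\le C\frac\eps\delta\bigl(\omega(\delta)+f(0)\delta^D\bigr).\label{env}
\end{align}
For all $\delta>0$ and $n\ge2$, we have the Hardy inequality
\begin{equation}\label{hardy}
F(\delta)\le2\ell_n\,\omega(\delta)+1/n .
\end{equation}
\end{lem}
\begin{proof}
Let $k=\lfloor\delta/\eps\rfloor\ge\delta/(2\eps)$. All increments are nonnegative, so $\Delta_\delta(r)^2\ge\sum_{i=0}^{k-1}\Delta_\eps(r+i\eps)^2$. Integration gives $\omega(\delta)\ge k\int_{2\delta}^\infty\Delta_\eps(r)^2A(r-\delta)\,dr$. Now (\ref{local}) yields (\ref{super}).

In (\ref{env}), the part $r\ge3\delta$ is bounded by (\ref{local}) and (\ref{super}). The part $r<3\delta$ is at most
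\[
A(3\delta)\,g(0)\int_0^{3\delta}\bigl(g((r-\eps)_+)-g(r)\bigr)dr\le A(3\delta)f(0)\,\eps .
\]

For (\ref{hardy}), let $r\le\delta$ and write $g(r)=\sum_{k=0}^{n-1}\Delta_\delta(r+k\delta)+g(r+n\delta)$. By the Cauchy--Schwarz inequality,
\[
f(r)\le2\ell_n\sum_{k=0}^{n-1}(k+1)^{D-1}\Delta_\delta(r+k\delta)^2+2f(n\delta).
\]
We have $(k+1)^{D-1}A(r)\le A(r+k\delta)$ and $f(n\delta)\le1/V(n\delta)\le n^{-D}/V(\delta)$. Multiply by $A(r)$, integrate over $(0,\delta)$, and use $2n^{-D}\le1/n$.
\end{proof}

\section{A local bound for PC}\label{ApC}
The next lemma uses only upper envelopes. Its chaining increments are all nonpositive, so they need no truncation. In our applications $q_t(x)$ is jointly upper semicontinuous, which makes the suprema measurable.

\begin{lem}\label{chain}
Let $T\subset\R^D$ be compact with diameter at most one. Let $(q_t)_{t\in T}$ be probability densities such that
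\begin{equation}\label{hyp}
n\Bigl\|\sup_{t'\in T,\ |t'-t|\le\tau}\sqrt{q_{t'}}-\sqrt{q_t}\Bigr\|^2\le\eps^2\tau\qquad(t\in T,\ 0<\tau\le1).
\end{equation}
Fix $t_0\in T$, and put $p=q_{t_0}$ and $\bar q=\sup_tq_t$.
\begin{enumerate}
\item For $k\le n$, we have $\int\sup_t\prod_{i\le k}q_t(x_i)\,dx^k\le Ce^{C\eps^2}$.
\item Let $0<\eps\le1$, $a>0$ and $b=n\int\bar q\,\mathbf 1\{\sqrt{\bar q}>(1+\eps)\sqrt p\}\,dx$. Then
\[
\int\Bigl(\sup_t\prod_{i\le n}q_t(x_i)-e^a\prod_{i\le n}p(x_i)\Bigr)_+dx^n\le Cb+Ce^{a+(2b-a)/\eps}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Fix $0<\eta\le1$. Let $H=\{\sqrt{\bar q}>(1+\eta)\sqrt p\}$ and $b_\eta=n\int_H\bar q$. Outside $H$, all $q_t$ vanish wherever $p$ does. Expectations are taken under $p$. For $I\subset T$, define
\[
\varphi_I=\Bigl(\sup_{t\in I}\sqrt{q_t/p}-1\Bigr)\mathbf 1_{H^c},\qquad \nu(\varphi)=\sum_{i\le k}\bigl(\varphi(x_i)-\E\varphi\bigr),\qquad Y=\sup_t\nu(\varphi_{\{t\}}).
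\]
Dyadic cubes give nested partitions $\mathcal I_j$ of $T$, with $\mathcal I_0=\{T\}$, into at most $C2^{jD}$ cells of diameter at most $2^{-j}$. For $t\in I\in\mathcal I_j$, condition (\ref{hyp}) gives $n\E(\varphi_I-\varphi_{\{t\}})^2\le\eps^22^{-j}$.

Let $I'$ be the parent of $I\in\mathcal I_j$. Then $\varphi_I-\varphi_{I'}\le0$ and $n\E(\varphi_I-\varphi_{I'})^2\le\eps^22^{1-j}$. Since $e^y\le1+y+y^2/2$ for $y\le0$, the variable $Y_j=\max_{I\in\mathcal I_j}\nu(\varphi_I-\varphi_{I'})_+$ satisfies
\[
\E e^{\lambda Y_j}\le C2^{jD}\exp(\lambda^2\eps^22^{-j})\qquad(\lambda>0).
\]
At the root, $0\le\varphi_T\le\eta$ and $n\E\varphi_T^2\le\eps^2$. Hence $\E e^{2\lambda\nu(\varphi_T)}\le e^{C\lambda^2\eps^2}$ for $0<\lambda\le2/\eta$.

For $t\in I\in\mathcal I_j$ we have $\nu(\varphi_{\{t\}})\le\nu(\varphi_I)+\sqrt n\,\eps2^{-j/2}$. Letting $j\to\infty$ gives $Y\le\nu(\varphi_T)+\sum_{j\ge1}Y_j$. Apply H\"older's inequality with weight $1/2$ on the root and weights proportional to $2^{-j/2}$ on the $Y_j$. This yields
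\begin{equation}\label{mgf}
\E e^{\lambda Y}\le Ce^{C\lambda^2\eps^2}\qquad(0<\lambda\le2/\eta).
\end{equation}
Moreover, $\E\varphi_{\{t\}}=\int_{H^c}\sqrt{q_tp}-1+\int_Hp\le b_\eta/n$. If no observation lies in $H$, then
\[
\sup_t\prod_{i\le k}\frac{q_t(x_i)}{p(x_i)}=\sup_t\prod_{i\le k}\bigl(1+\varphi_{\{t\}}(x_i)\bigr)^2\le e^{2Y+2b_\eta}.
\]

For the first claim, take $\eta=1$. On $H$ we have $\sqrt{\bar q}\le2(\sqrt{\bar q}-\sqrt p)$, so $b_1\le4\eps^2$. Split the integral according to which observations lie in $H$, and bound their factors by $\bar q$. By (\ref{mgf}), the total is at most $(1+b_1/n)^k\,Ce^{2b_1+C\eps^2}$.

For the second claim, take $\eta=\eps$. By the first claim, the sequences that meet $H$ contribute at most $Cb$. The other sequences contribute at most
\[
\E(e^{2Y+2b}-e^a)_+\le e^a\,\E e^{(2Y+2b-a)/\eps}.
\]
Now use (\ref{mgf}) with $\lambda=2/\eps$.
\end{proof}

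\section{Finite-sample formula for PC}\label{ApD}
We prove Theorem~\ref{main} and Corollary~\ref{fixed}. Write $\rho=\rho_n$.

\subsection{Upper bound}
Put $\delta=\min\{\rho,(nf(0))^{-1/D}\}$. Choose $c$ so that $\theta(t)=\exp_o(c\delta t)$ is $\delta$-Lipschitz on $T=\{|t|\le1/2\}$. Moving the center by at most $\eps$ raises the root density at distance $r$ to at most $g((r-\eps)_+)$. Since $n(\omega(\delta)+f(0)\delta^D)\le2$, inequality (\ref{env}) shows that $q_t=p_{\theta(t)}$ satisfies (\ref{hyp}) with a constant on the right in place of $\eps^2$. Lemma~\ref{chain} gives $S_n(f,B(o,c\delta/2))\le C$. By (\ref{ball}), $\kappa_n(f)\le C\delta^{-D}$, which is the upper bound in (\ref{maineq}).

\subsection{Lower bound}
We prove the following implication for any $\Lambda\ge1$:
\begin{equation}\label{general}
F(\delta)\le\Lambda\omega(\delta)+\frac1n\ \text{ for all }\delta>0
\quad\Longrightarrow\quad
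\kappa_n(f)\ge\frac c\Lambda\bigl(\rho^{-D}+nf(0)\bigr).
\end{equation}
By (\ref{hardy}), the hypothesis always holds with $\Lambda=2\ell_n$. For every fixed $c>0$, it gives
\begin{equation}\label{decoy}
n\int e^{-cn\omega(r)}\,dF(r)\le n\int_0^1e^{-c(ny-1)/\Lambda}\,dy\le C\Lambda .
\end{equation}
This is the bound on the number of observations that are plausible centers.

\emph{Step 1: a kernel.} Put $n_1=\lfloor n/4\rfloor\ge n/8$ and $m=n-n_1\ge\max(3,3n/4)$. Let $L_2(\theta)$ be the likelihood of the last $m$ observations. For $s,v>0$, define
\begin{gather*}
N(\theta)=\#\{i\le n_1:x_i\in B(\theta,s)\},\qquad
\psi(\theta)=\int N(\theta')\,\mathbf 1\{L_2(\theta')\ge L_2(\theta)\}\,d\theta',\\
w(\theta\mid x^n)=v^{-1}N(\theta)\,\mathbf 1\{\psi(\theta)\le v\}.
\end{gather*}
The set $\{\psi\le v\}$ is an increasing union of superlevel sets of $L_2$, each of measure at most $v$ under $N(\theta)\,d\theta$. So $w$ has mass at most one, and it is jointly invariant.

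Let the observations be independent with law $P=p_o\,dx$. By (\ref{test}) and $L^*\ge L(o)$,
\[
\kappa_n(f)\ge\E\,w(o\mid x^n)=\frac{n_1F(s)}v\Pr\bigl(\psi(o)\le v\mid x_1\in B(o,s)\bigr).
\]
Markov's inequality for $\sqrt{L_2(\theta)/L_2(o)}$ gives $\Pr(L_2(\theta)\ge L_2(o))\le\alpha(\theta)^m$. Since $N$ and $L_2$ are independent, the conditional mean of $\psi(o)$ is at most
\[
Q(s)=\int_{B(o,2s)}\alpha^m\,d\theta+n\int_\M\alpha(\theta)^mP(B(\theta,s))\,d\theta .
\]
Taking $v=2Q(s)$ and using Markov's inequality again, we obtain
\begin{equation}\label{key}
\kappa_n(f)\ge\frac{nF(s)}{32\,Q(s)}\qquad(s>0).
\end{equation}

\emph{Step 2: two bounds on $Q$.} Since $f$ is nonincreasing, $P(B(\theta,s))\le F(s)$ for every $\theta$. Hence
\begin{equation}\label{Q1}
Q(s)\le(1+nF(s))\int_\M\alpha^m\,d\theta .
\end{equation}
If $\theta\notin B(o,2s)$ and $x\in B(\theta,s)$, then $d(o,\theta)\ge\max\{s,d(o,x)/2\}$. By (\ref{aff}) and (\ref{subadd}), this implies $\alpha(\theta)^m\le e^{-cn\omega(s)}e^{-cn\omega(d(o,x))}$. Fubini's theorem and (\ref{decoy}) now give
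\begin{equation}\label{Q2}
Q(s)\le(1+nF(s))\int_{B(o,2s)}\alpha^m\,d\theta+C\Lambda V(s)\,e^{-cn\omega(s)} .
\end{equation}

\emph{Step 3: the peak term.} Let $s\to0$. Then $F(s)/V(s)\to f(0)$, and (\ref{Q2}) gives $\limsup Q(s)/V(s)\le C\Lambda$. By (\ref{key}), $\kappa_n(f)\ge c\,nf(0)/\Lambda$.

\emph{Step 4: the resolution term.} Choose $s$ with $nF(s)=1/2$. If $s<2\rho$, then $nf(0)\ge1/(2V(2\rho))\ge c\rho^{-D}$, and Step~3 suffices.

Assume that $s\ge2\rho$, and let $\rho\le\delta\le\min(s/2,r_*)$. Since $\Delta_\rho^2\le f$,
\[
\int_{2\delta}^\infty\Delta_\rho^2A\,dr\ge\omega(\rho)-F(s)=\frac1{2n}.
\]
Inequality (\ref{super}) with $\eps=\rho$ therefore gives
\begin{equation}\label{growth}
n\,\omega(\delta)\ge c\,\delta/\rho .
\end{equation}

If $s\le2r_*$, monotonicity extends (\ref{growth}) to $\rho\le\delta\le2s$, with a smaller $c$. Then (\ref{Q2}), (\ref{aff}) and (\ref{local}) give
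\[
Q(s)\le C\rho^D+C\int_\rho^{2s}e^{-c\delta/\rho}\delta^{D-1}\,d\delta+C\Lambda s^De^{-cs/\rho}\le C\Lambda\rho^D .
\]
If $s>2r_*$, then $\M$ is curved, and we use (\ref{Q1}). The integral of $\alpha^m$ over $B(o,r_*)$ is at most $C\rho^D$, as above. Outside this ball, (\ref{aff}), (\ref{growth}) and $\omega\le1$ give
\[
\alpha^m\le\alpha^3e^{-c(m-3)\omega(r_*)}\le C\alpha^3e^{-c/\rho}\le C\alpha^3\rho^D .
\]
By (\ref{herz}), $Q(s)\le C\rho^D$. In both cases (\ref{key}) gives $\kappa_n(f)\ge c\rho^{-D}/\Lambda$. This proves (\ref{general}), and hence (\ref{maineq}).

\subsection{Fixed profiles}
In this subsection the constants may depend on $f$. By (\ref{subadd}) and (\ref{env}),
\begin{equation}\label{range}
c\,\delta^2\le\omega(\delta)\le\bigl\|g((r-\delta)_+)-g(r)\bigr\|^2\le C\delta\qquad(\delta\le1).
\end{equation}
Hence $c/n\le\rho\le Cn^{-1/2}$, and $nf(0)\le C\rho^{-D}$. Since $F(\delta)\le C\min(\delta^2,1)$, the hypothesis of (\ref{general}) holds with $\Lambda$ independent of $n$. Together with the upper bound, this proves Corollary~\ref{fixed}. It also shows that any one fixed profile attains the upper bound of (\ref{maineq}) for all $n$, up to a constant factor.

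\subsection{Sharpness of the lower bound in the plane}
Let $D=2$, $\delta=n^{-1/2}$ and $\lambda=\ln(1/\delta)$. Consider the Moser-type profile given by
\[
g(r)=\frac1Z\Bigl[(1-r)_++\lambda^{-1/2}\Bigl(\ln\frac1{\max(r,\delta)}\Bigr)_+\Bigr].
\]
The normalizing constant satisfies $c\le Z\le C$, so $f(0)\ge c\ln n$. For $\eps\le\delta$,
\[
g((r-\eps)_+)-g(r)\le C\eps\Bigl(1+\frac{\lambda^{-1/2}}{\max(r,\delta)}\Bigr)\mathbf 1\{r\le2\}.
\]
The squared norm of the right side is at most $C\eps^2\le C\eps/(n\delta)$. The proof of the upper bound therefore applies with this $\delta$, and gives $\kappa_n(f)\le Cn\le C\,nf(0)/\ell_n$. This completes the proof of Theorem~\ref{main}.

\section{Asymptotic formula for PC}\label{ApE}
We prove Theorem~\ref{asym} in the form $\rho^D\kappa_n(f)\to(\iota/2\pi)^{D/2}$, where $\rho=\rho_n$ and $\iota=4/D$. Put $\theta_h=\exp_o(\rho h)$ and fix $K\ge1$. Constants may depend on $f$ and $K$. Recall that $\|\Delta_\rho\|=n^{-1/2}$ and that $\rho=O(n^{-1/2})$ by (\ref{range}).

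\subsection{Linearization}
Since $\Delta_{2\delta}=\Delta_\delta+U_\delta\Delta_\delta$, the parallelogram law gives
\[
\|\Delta_\delta-U_\delta\Delta_\delta\|^2\le4\omega(\delta)-\omega(2\delta)=o(\omega(\delta)).
\]
As $U_\delta$ is a contraction, $\|\Delta_{k\delta}-k\Delta_\delta\|=o(\|\Delta_\delta\|)$ for every positive integer $k$. Taking $\delta=\rho/j$ with $j$ an integer gives
\begin{equation}\label{rational}
\|\Delta_{a\rho}-a\Delta_\rho\|=o(n^{-1/2})\qquad\text{for rational }a\ge0 .
\end{equation}
For fixed $M$, the oscillation of $g$ on $[0,M\rho]$ tends to zero, and $V(M\rho)=O(1/n)$. Thus the region $r\le M\rho$ contributes $o(n^{-1/2})$ to each norm below.

By (\ref{rational}), $U_{a\rho}\Delta_\rho=\Delta_{(a+1)\rho}-\Delta_{a\rho}$ is within $o(n^{-1/2})$ of $\Delta_\rho$. Hence $\|\Delta_{a\rho}-aU_{a\rho}\Delta_\rho\|=o(n^{-1/2})$. Shifting by $a\rho$ and using (\ref{local}) on $r\ge2a\rho$, we get $\|g((r-a\rho)_+)-g(r)-a\Delta_\rho\|=o(n^{-1/2})$.

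The function $g((r+a\rho)_+)$ is monotone in $a$. So the supremum of $|g((r+a\rho)_+)-g(r)+a\Delta_\rho(r)|$ over $|a|\le K$ is at most its maximum over a finite grid of mesh $1/j$, plus $\Delta_\rho(r)/j$. As $j$ is arbitrary, this supremum has norm $o(n^{-1/2})$.

For $|h|\le K$, write $d(x,\theta_h)=r+a\rho$ with $|a|\le K$. The Hessian of the distance is at most $C(1+1/r)$. Hence $|a+\langle u,h\rangle|\le C(\rho+1/M)$ when $r\ge M\rho$ and $M\ge2K$. Letting $n\to\infty$ and then $M\to\infty$, we conclude that
\begin{equation}\label{lin}
\mathcal R\df\sup_{|h|\le K}\bigl|\sqrt{p_{\theta_h}}-\sqrt{p_o}-\langle u,h\rangle\Delta_\rho\bigr|\quad\text{satisfies}\quad\|\mathcal R\|=o(n^{-1/2}).
\end{equation}
Next, let $\eta>0$ and let $k\ge1+1/\eta$ be an integer. Where $\Delta_\rho>\eta g$, we have $k\Delta_\rho-\Delta_{k\rho}\ge k\Delta_\rho-g\ge\Delta_\rho$. Thus (\ref{rational}) gives the Lindeberg condition
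\begin{equation}\label{lind}
n\int\Delta_\rho^2\,\mathbf 1\{\Delta_\rho>\eta g\}\,A\,dr\to0 .
\end{equation}

Let $x_i=\exp_o(r_iu_i)$ be independent with density $p_o$, and put $Z_n=2\sum_iu_i\Delta_\rho(r_i)/g(r_i)$. Note that $\Delta_\rho=0$ where $g=0$. By Lemma~\ref{dir} and (\ref{lind}), $Z_n$ converges in law to $Z\sim\mathcal N(0,\iota\,\mathrm{Id})$.

Fix $h$ and put $W_i=\sqrt{p_{\theta_h}(x_i)/p_o(x_i)}-1$. By (\ref{lin}), $n\E W_1=-\frac n2\|\sqrt{p_{\theta_h}}-\sqrt{p_o}\|^2\to-\iota|h|^2/8$, and $\sum_i(W_i-\E W_i)=\frac12\langle h,Z_n\rangle+o_P(1)$. By (\ref{lin}) and (\ref{lind}), $\sum_iW_i^2\to\iota|h|^2/4$ and $\max_i|W_i|\to0$ in probability. Expanding $2\sum_i\ln(1+W_i)$ gives
\begin{equation}\label{lan}
\ln\frac{L(\theta_h)}{L(o)}=\langle h,Z_n\rangle-\frac\iota2|h|^2+o_P(1).
\end{equation}

\subsection{Upper bound}
For small $\tau$, cover $\{|h|\le K\}$ by at most $C\tau^{-D}$ compact subsets $T_j$ of diameter at most $\tau$, and choose $h_j\in T_j$. By (\ref{env}) with $\delta=\rho$, each $T_j$, rescaled by $1/\tau$, satisfies (\ref{hyp}) with $\eps=C\sqrt\tau\le1$.

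We check that the quantity $b$ of Lemma~\ref{chain}, with $p=p_{\theta_{h_j}}$, tends to zero for fixed $\tau$. By (\ref{lin}), both $\sqrt{\bar q}$ and $\sqrt p$ are within $\Psi=K\Delta_\rho+\mathcal R$ of $g$. Where $\sqrt{\bar q}>(1+\eps)\sqrt p$, it follows that $\sqrt{\bar q}\le C_\tau\Psi$ and $g\le C_\tau\Psi$, with a constant $C_\tau$ independent of $n$. Hence $b\le C_\tau^2n\int\Psi^2\mathbf 1\{g\le C_\tau\Psi\}\,dx$. The part where $\mathcal R\ge\Delta_\rho$ tends to zero by (\ref{lin}), and the rest by (\ref{lind}).

For $a>0$, the second claim of Lemma~\ref{chain} now gives
\[
S_n(f,B(o,K\rho))\le e^a\int\max_jL(\theta_{h_j})\,dx^n+C\tau^{-D}e^{a-a/(C\sqrt\tau)}+o(1).
\]
Each ratio $L(\theta_{h_j})/L(o)$ has mean at most one, and by (\ref{lan}) its limit in law has mean one. The ratios are therefore uniformly integrable, and the mass of $L(\theta_{h_j})$ on $\{L(o)=0\}$ tends to zero. Let $n\to\infty$, then $\tau\to0$, and then $a\to0$. We obtain
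\[
\limsup_nS_n(f,B(o,K\rho))\le\E\sup_{|h|\le K}e^{\langle h,Z\rangle-\iota|h|^2/2}
=\Bigl(\frac\iota{2\pi}\Bigr)^{D/2}\int_{\R^D}e^{-\iota(|z|-K)_+^2/2}\,dz .
\]
Apply (\ref{ball}) with $t=K\rho$ and let $K\to\infty$. This gives $\limsup\rho^D\kappa_n(f)\le(\iota/2\pi)^{D/2}$.

\subsection{Lower bound}
Choose $R_0$ with $F(R_0)>1/2$. Let $\Omega$ be the set of $\theta$ such that $B(\theta,R_0)$ contains more than half of the observations. It has diameter at most $2R_0$, and it contains $o$ with probability tending to one. Define
\[
w(\theta\mid x^n)=\mathbf 1_\Omega(\theta)\sqrt{L(\theta)}\Big/\int_{B(\theta,2R_0)}\sqrt{L(\theta')}\,d\theta',
\]
with $w=0$ if the denominator vanishes. This density is jointly invariant and has mass at most one. At $\theta=o$ the denominator is almost surely positive. By (\ref{test}),
\begin{equation}\label{ratio}
\rho^D\kappa_n(f)\ge\E\Bigl[\mathbf 1_\Omega(o)\,\frac{L^*/L(o)}{X_n}\Bigr],\qquad X_n=\rho^{-D}\int_{B(o,2R_0)}\sqrt{L(\theta)/L(o)}\,d\theta .
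\end{equation}
We have $\omega(2\delta)\ge2\omega(\delta)$ for small $\delta$. Hence $n\omega(\rho|h|)\ge c|h|$ for $1\le|h|\le2R_0/\rho$. By (\ref{aff}), the part of $X_n$ with $|h|>K$ has mean at most $C\int_{|h|>K}e^{-c|h|}dh$, and these constants do not depend on $K$.

On $|h|\le K$, the variables $\sqrt{L(\theta_h)/L(o)}$ have second moment at most one. So on any event $\{|Z_n|\le M\}$, the approximation (\ref{lan}) for these variables holds in $L^1$, and it can be integrated over $h$ by dominated convergence. As $K$ and $M$ are arbitrary,
\[
X_n=\int_{\R^D}e^{\langle h,Z_n\rangle/2-\iota|h|^2/4}\,dh+o_P(1)=(4\pi/\iota)^{D/2}e^{|Z_n|^2/(4\iota)}+o_P(1).
\]
Applying (\ref{lan}) on finite grids gives $L^*/L(o)\ge e^{|Z_n|^2/(2\iota)}-o_P(1)$. Fatou's lemma in (\ref{ratio}) yields
\[
\liminf_n\rho^D\kappa_n(f)\ge\Bigl(\frac\iota{4\pi}\Bigr)^{D/2}\E e^{|Z|^2/(4\iota)}=\Bigl(\frac\iota{2\pi}\Bigr)^{D/2}.
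\]
This proves Theorem~\ref{asym}.

\begin{proof}[Proof of Corollary~\ref{iff}]
If $J<\infty$, then $\Delta_\delta=-\int_0^\delta U_sg'\,ds$, so $\omega(\delta)\le J\delta^2/4$. Fatou's lemma then gives $\omega(\delta)\sim J\delta^2/4$. Thus Theorem~\ref{asym} applies with $\rho_n^{-2}\sim nJ/4$, and (\ref{asymeq}) becomes (\ref{classical}).

If $\Delta_\delta/\delta$ is bounded in norm along a sequence $\delta\to0$, then any weak limit is the distributional derivative of $-g$, and $J<\infty$. Hence $J=\infty$ forces $\omega(\delta)/\delta^2\to\infty$, that is, $n\rho_n^2\to0$. Corollary~\ref{fixed} completes the proof.
\end{proof}

\section{The most complex profile}\label{ApF}
\begin{lem}\label{kneser}
Let $\M$ be Euclidean or of rank one, and let $E\subset\M$ be compact. The volume of $E_r=\{x:B(x,r)\cap E\ne\emptyset\}$ is a concave function of $V(r)>0$.
\end{lem}
\begin{proof}
This is Kneser's argument \cite{kneser}. First let $E$ be finite. The Voronoi cell of $e\in E$ is star-shaped about $e$. Let $t_e(u)\in(0,\infty]$ be its radial function. On these spaces $j_r(u)$ does not depend on $u$, so
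\[
\vol(E_r)=\sum_{e\in E}\int\min\{V(r),V(t_e(u))\}\,du,
\]
where $du$ is now normalized to mass one. This is concave in $V(r)$. For general $E$, pass to the limit along finite sets increasing to a dense subset. This proves concavity of $\vol\{x:d(x,E)<r\}$. That function is then continuous in $r>0$, so it equals $\vol(E_r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{worst}]
Write $f=f(0)\,\E\mathbf 1_{[0,\xi]}$ for a positive random radius $\xi$. The normalization of $f$ says that $\E V(\xi)=1/f(0)=V(r)$. Let $W(r_1,\dots,r_n)$ be the volume of the set of $x^n$ for which $\Theta\cap\bigcap_iB(x_i,r_i)\ne\emptyset$. Take independent copies $\xi_i$ of $\xi$. Moving the maximum over $\theta$ inside the expectation gives
\[
S_n(f,\Theta)\le f(0)^n\,\E W(\xi_1,\dots,\xi_n).
\]
Integrate first over $x_i$, and apply Lemma~\ref{kneser} to $E=\Theta\cap\bigcap_{k\ne i}B(x_k,r_k)$. This shows that $W$ is concave in each $V(r_i)$ separately. Jensen's inequality, applied to one variable at a time, bounds the right side by $f(0)^nW(r,\dots,r)=S_n(f^\circ,\Theta)$.

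For $\kappa_n$, the case $n=1$ is an equality. For $n\ge2$, use (\ref{kappa}) and let $W$ be the volume of the set of $(x_2,\dots,x_n)$ for which $\bigcap_iB(x_i,r_i)\ne\emptyset$, with $x_1=o$. The same argument gives concavity in $V(r_i)$ for $i\ge2$. The geodesic symmetry that exchanges $x_1$ and $x_2$ shows that $W$ is symmetric in $r_1$ and $r_2$. Hence $W$ is also concave in $V(r_1)$, and the proof ends as before.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{plane}]
It remains to compute $\kappa_n=\kappa_n(f^\circ)$, by a classical method of integral geometry. Write $V=2\pi(\cosh r-1)=1/f(0)$ and $A=2\pi\sinh r$. Steiner's formula \cite{santalo} states that a nonempty compact convex set $E\subset\mathcal H^2$ satisfies
\[
\vol(E_r)=\vol(E)\cosh r+\operatorname{per}(E)\sinh r+V ,
\]
where $\operatorname{per}$ is the perimeter. For $n\ge2$, apply it to $E=\bigcap_{i<n}B(x_i,r)$ with $x_1=o$, and integrate over $x_2,\dots,x_{n-1}$. By Fubini's theorem, $\vol(E)$ integrates to $V^{n-1}$, and each of the $n-1$ circles contributes $AV^{n-2}$ to the integral of $\operatorname{per}(E)$. Dividing by $V^n$ gives
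\[
\kappa_n-\kappa_{n-1}=\frac{\cosh r}V+(n-1)\frac{A\sinh r}{V^2}=(2n-1)f(0)+\frac n{2\pi}.
\]
Since $\kappa_1=f(0)$, summation gives $\kappa_n=n^2f(0)+(n-1)(n+2)/(4\pi)$.
\end{proof}

\end{document}
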